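\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}
\def\Pc{\mathcal P}\def\Ec{\mathcal E}\def\Dc{\mathcal D}\def\Nc{\mathcal N}
\DeclareMathOperator{\Tr}{Tr}

\title{Free Probability for neural networks with skip connections:\\ a traffic formula and its range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free Probability Theory (FPT) predicts the Jacobian spectrum of a wide chain of layers by multiplying $S$-transforms. Chhaibi, Daouda and Kahn left skip connections as an open problem. We show that, on an arbitrary acyclic graph of layers, the product becomes a traffic equilibrium: the spectrum is given by a maximum-entropy flow in which widths act as capacities.
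We then determine when FPT can be trusted at finite width. For depth $L$ and widths of order $N$, the error on the smoothed spectral distribution is $O(L\log N/N)$. This bound is independent of the graph, of the gains and of the total number of layers, and it needs only four moments. It extends to arbitrary additive skip connections, provided that each layer involved counts towards $L$. The range of validity is sharp up to the logarithm. Whenever $L/N\to\infty$, there are networks for which FPT predicts dynamical isometry while almost all singular values vanish.
\end{abstract}

\section{Introduction}

Chhaibi, Daouda and Kahn \cite{CDK} observed that upper quantiles of the Jacobian spectrum, computed by FPT before training, correlate strongly with final test accuracy. Architecture search needs two things that their theory does not supply. One is a formula covering skip connections, the problem raised in their conclusion. The other is a guarantee at finite width that holds across all candidate architectures.

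\medskip
\textbf{Framework.} Take a finite directed acyclic graph with an input vertex $0$, an output vertex $*$, and gains $a_{uv}>0$ on its edges. The other vertices are the layers, and each lies on a path from $0$ to $*$. Vertex $v\ne *$ carries a vector $x_v\in\R^{N_v}$, with
\begin{equation}\label{eq:graph}
x_v=\sum_{u\to v}\sqrt{a_{uv}/N_v}\;W_{uv}\,x_u,\qquad Jx_0=\big(\sqrt{a_{u*}}\,x_u\big)_{u\to *}.
\end{equation}
The $W_{uv}$ have independent standardized entries. Equivalently, each layer applies one weight matrix to a concatenation of earlier layers, as in DenseNets and U-Nets. Each layer $v$ may also receive one \emph{identity edge} from a vertex $u$ of the same width. Such an edge contributes $\sqrt{a}\,x_u$, where $a$ is its gain, as in ResNets. We call this a \emph{graph network}. Section \ref{sec:model} adds general wirings and non-linearities.

\medskip
\textbf{Intuition.} The $k$-th coefficient of the characteristic polynomial of $J^TJ$ measures how $J$ expands $k$-dimensional volumes. Its mean counts the ways of routing $k$ travellers through the network with no two using the same neuron. A traveller who enters layer $v$ after $j$ others finds a fraction $1-j/N_v$ of the neurons free. On a chain there is one route, and these congestion factors multiply to give the formula of \cite{CDK}. With skip connections, the travellers spread over the routes until they reach an equilibrium.

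\medskip
\textbf{Earlier work.} FPT was brought to Jacobians by Pennington, Schoenholz and Ganguli \cite{PSG}, and justified at fixed architecture by Pastur \cite{Pastur} and Yang \cite{Yang}. Residual blocks in series still give a product of free factors \cite{Tarnowski,Ling}. Hyper-connections are treated in \cite{JPmHC} by operator-valued FPT, which provides a matrix fixed-point equation for any fixed polynomial \cite{BMS}.

Quantitative results for polynomials in random matrices include Kolmogorov rates \cite{BM}, local laws \cite{EKN} and bulk universality \cite{GHW}. Their constants depend on the polynomial, hence on the architecture. Growing depth is better understood for chains. Hanin and Nica \cite{HN} showed that the depth-to-width ratio governs the norm of one gradient. Hanin and Paouris \cite{HP} showed that the global law of the Lyapunov exponents of Gaussian products does not depend on this ratio.

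\subsection{Contributions}
\begin{itemize}
\item \emph{A formula for every graph} (Theorem \ref{thm:traffic}). Without identity edges, the $S$-transform is the reciprocal of a sum over paths, evaluated at the minimizer of an explicit convex function. Upper quantiles can then be located without choosing a complex branch.
\item \emph{A uniform guarantee at finite width} (Theorem \ref{thm:finite}). This is the main result. It assumes no norm bound and no stability condition, and the number of weight matrices may be arbitrarily large compared with their size.
\item \emph{Sharpness} (Theorem \ref{thm:sharp}). Once the depth is much larger than the width, the prediction can fail completely.
\end{itemize}

The proof passes through the expected characteristic polynomial. It borrows the stability-preserving operators of Heilmann and Lieb \cite{HL} and of Marcus, Spielman and Srivastava \cite{MSS}, and the fixed-point argument of \cite{HRS}. Reading $S$-transforms from polynomial coefficients is familiar in finite free probability \cite{AFPU}. Determinants are compared with their second moments, for a different model, in \cite{HS}. The new step is to charge each layer an error proportional to the traffic it carries. Layers placed in parallel share the traffic, so together they cost no more than one layer.

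\subsection{Structure of the paper}
Section \ref{sec:model} defines the general model and its infinite-width limit. Section \ref{sec:graph} solves the model on graphs. Section \ref{sec:finite} states the results at finite width. All proofs are in the appendix.

\section{Free Probability for general wirings}\label{sec:model}

\subsection{Definitions and notations}
Let $\nu\neq\delta_0$ be a probability measure on $\R_+$. For $z>0$ put $m=-\int\frac{t}{z+t}\,\nu(dt)$. This is a bijection from $(0,\infty)$ onto $(\nu(\{0\})-1,0)$, and the $S$-transform is
$$S_\nu(m)=-\frac{1+m}{mz}.$$

For any probability measure $\nu$ on $\R_+$, write $\Nc_\nu(x)=\nu([0,x])$. Its smoothing at relative resolution $\theta\in(0,1]$ is
$$\Nc^\theta_\nu(x)=\frac1{\pi-\theta}\int\arg\big(t-xe^{-i\theta}\big)\,\nu(dt),\qquad x>0 .$$
The logarithmic L\'evy distance $d(\nu,\nu')$ is the infimum of the $\varepsilon>0$ such that
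$$\Nc_\nu(xe^{-\varepsilon})-\varepsilon\le\Nc_{\nu'}(x)\le\Nc_\nu(xe^{\varepsilon})+\varepsilon\qquad\text{for all }x>0 .$$
It controls every quantile in relative terms, however large or small the quantile is. The letter $C$ denotes universal constants.

\subsection{Wirings and levels}
Let the layers be divided into levels $V_1,\dots,V_L$. Collect the input $x\in\R^{N_0}$ and the vectors $h_v\in\R^{N_v}$ in a single vector $\xi=(x,(h_v)_v)$. The model is
\begin{equation}\label{eq:model}
h_v=W_vU_v\xi,\qquad Jx=Y\xi .
\end{equation}
The \emph{wiring} consists of the real deterministic matrices $U_v$ and $Y$. They are arbitrary, except that $U_v$ reads only $x$ and the levels before that of $v$. The weights are real, independent, and identically distributed within each layer. They have mean $0$, variance $1$ and fourth moment at most $\kappa$.

\begin{definition}
A layer $v$ is \emph{plain} if, in each Gram matrix $U_w^TU_w$ and $Y^TY$, the block $(v,v)$ is a multiple of the identity and the other blocks of row $v$ vanish.
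\end{definition}

A layer whose output is only rescaled and concatenated is plain. We require that \emph{each level consists either of one arbitrary layer or of any number of plain layers}. This excludes no wiring, since every layer can be given its own level. With $n_\ell=\min_{v\in V_\ell}N_v$, set
\begin{equation}\label{eq:beta}
\beta=\sum_{\ell=1}^L\frac{\log(2n_\ell)}{\min(n_\ell,N_0)} .
\end{equation}
In a graph network without identity edges, all layers are plain, and $L$ can be taken to be the largest number of layers on a path. Each layer touched by an identity edge adds at most one level.

Let $\widehat\nu_J$ be the empirical spectral measure of $J^TJ$. To \emph{widen} the network by an integer $M$, multiply all widths by $M$ and replace $U_v$ and $Y$ by $U_v\otimes I_M/\sqrt M$ and $Y\otimes I_M$. A graph network keeps its gains. We write $\nu_J$ for the limit of $\widehat\nu_J$ as $M\to\infty$, whose existence is part of Theorem \ref{thm:finite}. By Voiculescu's asymptotic freeness theorem, this is the FPT prediction, in which weights become free circular variables. Our proofs do not use this identification.

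\subsection{Non-linear networks}
\begin{prop}\label{prop:nonlinear}
(a) Suppose that $h_v=W_vu_v$ with Gaussian weights, where $u_v$ and the output are arbitrary functions of the input and of the earlier $h_w$. Assume that these functions are almost surely differentiable along the forward pass, and let $U_v$ and $Y$ be their differentials. Give each layer its own level. Then the two bounds of Theorem \ref{thm:finite} hold for the true Jacobian, conditionally on the forward pass.

(b) Suppose that the weights and biases are independent and symmetric. Let each layer be either linear, with arbitrary wiring, or a ReLU layer whose output is only rescaled and concatenated. Break ties at $0$ by fair coins. Then the gates are independent fair coins. Given the gates, $J^TJ$ has exactly the law of the model \eqref{eq:model} with the closed neurons deleted.
\end{prop}

Part (a) allows any activation, normalization or gating. Part (b) preserves the level structure, so it allows any number of parallel layers.

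\section{Theoretical resolution on a graph}\label{sec:graph}

For a path $\gamma$ from $0$ to $*$, let $a(\gamma)$ be the product of the gains of its edges. Add an empty path $\emptyset$, which visits no layer, with $a(\emptyset)=z$.

A \emph{flow} is a family $x_\gamma\ge0$ with $\sum_\gamma x_\gamma=N_0$ whose loads $k_v=\sum_{\gamma\ni v}x_\gamma$ satisfy $k_v\le N_v$. Let $j_v$ be the part of $k_v$ that arrives through an identity edge. Let $c$ be the smallest total width of a set of vertices other than $*$ that meets every path from $0$ to $*$.

\begin{thm}[Traffic formula]\label{thm:traffic}
For every graph network and every $z>0$,
\begin{equation}\label{eq:flow}
N_0\int\log(z+t)\,\nu_J(dt)=\max_{\rm flows}\Big\{\sum_\gamma x_\gamma\log\frac{N_0\,a(\gamma)}{x_\gamma}+\sum_v\int_{j_v}^{k_v}\log\Big(1-\frac t{N_v}\Big)dt\Big\},
\end{equation}
and $\nu_J(\{0\})=1-c/N_0$.

Suppose that there is no identity edge. Put $\Lambda_v=N_0/N_v$ and $\Pc(\tau)=\sum_{\gamma\neq\emptyset}a(\gamma)\prod_{v\in\gamma}\tau_v$, the product being over the layers on $\gamma$. For $-c/N_0<m<0$,
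\begin{equation}\label{eq:master}
S_{\nu_J}(m)=\frac1{\Pc(\tau)},\qquad\text{where}\qquad \tau_v=1+m\,\Lambda_v\,\frac{\tau_v\,\partial_v\Pc(\tau)}{\Pc(\tau)} .
\end{equation}
This system has exactly one positive solution. It minimizes $-mN_0\log\Pc(\tau)+\sum_vN_v(\tau_v-\log\tau_v)$, which is strictly convex in $\log\tau$.
\end{thm}

\textbf{Master equation.} The fraction in \eqref{eq:master} is the share of the traffic that crosses $v$. On a chain it equals $1$, and we recover $1/S=\prod_\ell a_\ell(1+\Lambda_\ell m)$, the rectangular free convolution of \cite{CDK}. In general, \eqref{eq:master} is a logit traffic equilibrium in the sense of Fisk \cite{Fisk}, with congestion cost $-\log(1-k_v/N_v)$. Paths need not be enumerated, since one forward and one backward sweep of the graph compute $\Pc$ and its gradient.

\begin{cor}\label{cor:design}
Consider graph networks without identity edges.
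\begin{enumerate}
\item Let $0<u<c/N_0$ and $z=\frac{1-u}{u}\Pc(\tau)$, where $\tau$ solves \eqref{eq:master} at $m=-u$. For every $\delta>0$,
$$\nu_J\big([z/\delta,\infty)\big)\le u(1+\delta),\qquad\nu_J\big((\delta z,\infty)\big)\ge u-\delta .$$
\item The log-volume \eqref{eq:flow} is concave in the widths of the layers. Maximizing it under a budget of neurons is therefore a convex program.
\item Adding connections, with all existing gains unchanged, can drive the 90th percentile of $\nu_J$ to zero.
\end{enumerate}
\end{cor}

The last item is a spectral form of Braess's paradox \cite{Braess}, for the very metric used in \cite{CDK}.

\section{Resolution at finite width}\label{sec:finite}

\begin{thm}[Uniform validity]\label{thm:finite}
For every network \eqref{eq:model}, the limit $\nu_J$ exists in probability. For all $x>0$ and $\theta\in(0,1]$,
$$\E\big|\Nc^\theta_{\widehat\nu_J}(x)-\Nc^\theta_{\nu_J}(x)\big|\le\frac{C\kappa^2\beta}{\theta^4},\qquad\qquad \E\,d(\nu_J,\widehat\nu_J)\le C(\kappa^2\beta)^{1/10}.$$
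\end{thm}

If all widths are of order $N$, then FPT predicts the quantiles as soon as $L\log N=o(N)$. Only the logarithm could be removed from this condition.

\begin{thm}[Failure beyond $L\sim N$]\label{thm:sharp}
Let $L/N\to\infty$, however slowly. There are Gaussian graph networks without identity edges, of depth $L$ and with all widths equal to $N$, such that
$$\nu_J\to\delta_1\qquad\text{but}\qquad\widehat\nu_J\to\delta_0\quad\text{in probability}.$$
\end{thm}

\section{Conclusion}
Skip connections turn the product of $S$-transforms into a traffic equilibrium. The accuracy of the prediction is controlled by the depth-to-width ratio, however many branches the network has.

Some questions remain. We have not optimized the exponent $1/10$, and the window between $L\sim N/\log N$ and $L\sim N$ is open. Orthogonal weights and shared weights, as in convolutions, are not covered. The link between quantiles and test accuracy remains empirical.

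\appendix
\section{Appendix: Proofs}

Let $P(z)=\E\det(z+J^TJ)$ and $\Omega=\C\setminus(-\infty,0]$. Logarithms are taken real at positive points. For $z\in\Omega$, set
$$\alpha=\tfrac12|\arg z|,\qquad\rho=\frac{1+\sin\alpha}{\cos\alpha}.$$

\subsection{Averaged determinants}

\begin{lemma}\label{lem:sector}
Let $g$ be holomorphic on a product of right half-planes, real at positive points, with $\Re g\ge0$. If $|\arg\omega_j|\le\alpha$ for all $j$, then $g(\omega)$ lies in the closed sector $|\arg|\le\alpha$. Moreover $|g(\omega)|\le\rho\,\Re g(\omega)$ and $|g(\omega)|\le\rho\,g(|\omega_1|,|\omega_2|,\dots)$.
\end{lemma}
\begin{proof}
Either $g\equiv0$ or $\Re g>0$. In the hyperbolic metric of the half-plane, the sector is the set of points within $\log\rho$ of the positive axis. The closest positive point to $\omega_j$ is $|\omega_j|$, and $\log|\cdot|$ is $1$-Lipschitz. Apply the Schwarz--Pick lemma on the polydisc.
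\end{proof}

Let $R$ be the matrix of $\xi\mapsto(h_v-W_vU_v\xi)_v$. For a complex symmetric matrix $A$, and one variable $p_i$ for each row of $R$, put
$$F(A,p)=\det\begin{pmatrix}A&-R^T\\R&\operatorname{diag}p\end{pmatrix}=\prod_ip_i\cdot\det\big(A+R^T(\operatorname{diag}p)^{-1}R\big).$$
Let $\Pi$ be the orthogonal projection on the input block. For a polynomial $f(A,p)$, write $f[z]=f(z\Pi+Y^TY,0)$. The change of variables $\xi\mapsto(x,R\xi)$ has determinant one and gives $F[z]=\det(z+J^TJ)$.

A \emph{positive derivative} is either the derivative $D_B$ in $A$ along a real matrix $B\succeq0$, or a nonnegative combination of the $\partial_i=\partial/\partial p_i$. Call $f$ \emph{admissible} if:
\begin{itemize}
\item $f(\lambda A,p/\lambda)=\lambda^kf(A,p)$ for some integer $k$;
\item $f$ and its iterated positive derivatives are nonnegative for real $A\succeq0$, $p\ge0$;
\item $f$ has no zero in $\Dc=\{\Re A\succ0,\ \Re p_i>0\}$.
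\end{itemize}

\begin{lemma}\label{lem:adm}
The polynomial $F$ is admissible. Let $f$ be admissible.
\begin{enumerate}
\item A positive derivative $f'$ either vanishes identically, or is admissible with $\Re(f'/f)>0$ on $\Dc$.
\item If $\partial$ and $D$ are positive derivatives in $p$ and in $A$, and $s\ge0$, then $(1+s\partial D)f$ and $e^{s\partial D}f$ are admissible.
\item Either $f[z]\equiv0$, or $f[z]$ has no zero in $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second expression for $F$ gives homogeneity, and positivity by the Cauchy--Binet formula. On $\Dc$, the matrix in the first expression has positive definite Hermitian part.

(1) Start from a point of $\Dc$ and move by $t$ in the positive direction. The roots in $t$ have negative real part, so $\Re(f'/f)\ge0$. By the minimum principle, the inequality is strict unless $f'/f$ is an imaginary constant, which must be $0$.

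(2) If $Df\not\equiv0$, then $(1+s\partial D)f=f\cdot\big(1+s\frac{Df}{f}\frac{\partial Df}{Df}\big)$. By (1), the product of the two ratios is never a negative real number. The exponential is the limit of $(1+s\partial D/k)^k$, so Hurwitz's theorem applies.

(3) Homogeneity with $\lambda=e^{-i\arg(z)/2}$ gives $f(z\Pi+Y^TY+\varepsilon I,\varepsilon)\neq0$ for $z\in\Omega$. Let $\varepsilon\to0$ and use Hurwitz's theorem again.
\end{proof}

Let $w^T$ be row $i$ of $W_v$. The corresponding row of $R$ is $r=H_i-w^TU_v$, where $H_i$ is a coordinate form. The polynomial $\partial_iF$ does not depend on $w$, and a Schur complement gives
\begin{equation}\label{eq:row}
F=p_i\,\partial_iF+D_{r^Tr}\,\partial_iF .
\end{equation}
We have $\E\,r^Tr=H_i^TH_i+U_v^TU_v$. Write $D_v=D_{U_v^TU_v}$. Then \emph{averaging over row $i$ amounts to setting $w=0$ and applying $1+\partial_iD_v$.} Every average of $F$ over a set of rows is therefore admissible. In particular, the roots of $P$ lie in $(-\infty,0]$.

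\subsection{From the network to its averaged determinant}

\begin{prop}\label{prop:random}
For $z\in\Omega$, we have $\E\big|\Im\log\det(z+J^TJ)-\Im\log P(z)\big|\le C\kappa^2\rho^4N_0\beta$.
\end{prop}
\begin{proof}
We reveal the rows one at a time, level after level. Let $f$ be the average of $F$ over the rows that are still hidden.

\medskip
\emph{Step 1: one row.} Let $i$ be a hidden row of a layer $v$ of the current level. For real $\omega=(t,w)$ and $r=tH_i-w^TU_v$, define the symmetric matrix $Q(z)$ by
$$\omega^TQ(z)\,\omega=\frac{(D_{r^Tr}\partial_if)[z]}{f[z]} .$$
By \eqref{eq:row}, $\Tr Q=1$, and revealing the row multiplies $f[z]$ by $Z=(1,w)^TQ(z)(1,w)$. This factor has conditional mean $1$.

For $b\ge0$, the function $f[z]\,(b+\omega^TQ(z)\omega)$ has the form $(D_B\partial_if)[z]$ with $B\succeq0$. By Lemma \ref{lem:adm}, $\omega^TQ\omega$ either vanishes identically or maps $\Omega$ into $\Omega$. Apply Lemma \ref{lem:sector} to its square root, as a function of $\sqrt z$. With $Q_*=Q(|z|)\succeq0$, we get
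$$|\omega^TQ(z)\omega|\le\rho^2\,\omega^TQ_*\omega .$$
Thus $\Re Q(z)$ and $\Im Q(z)$ both have the form $\rho^2Q_*^{1/2}TQ_*^{1/2}$ with $\|T\|\le1$.

Let $\Gamma_i$ be the $(w,w)$ block of $Q_*$. The $(t,w)$ block of $Q(z)$ has norm at most $2\rho^2\|\Gamma_i\|^{1/2}$, and its $(w,w)$ block has Hilbert--Schmidt norm at most $2\rho^2\|\Gamma_i\|_{HS}$. For symmetric $B$ we have $\E|w^TBw-\Tr B|^2\le2\kappa\|B\|_{HS}^2$. Since $\Tr\Gamma_i\le1$, it follows that
\begin{equation}\label{eq:var1}
\E_w|Z-1|^2\le C\kappa\rho^4\|\Gamma_i\| .
\end{equation}

The later levels are averaged, so $f[z]$ depends on their wiring and on $Y$ only through the Gram matrices. If $v$ is plain, $f[z]$ is therefore invariant under permutations and sign changes of the rows of $W_v$. The $(t,w)$ block then vanishes, and
\begin{equation}\label{eq:var2}
\E_w|Z-1|^2\le C\kappa\rho^4\|\Gamma_i\|\Tr\Gamma_i .
\end{equation}

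\emph{Step 2: exclusion.} If $S$ is the set of hidden rows of $v$, we claim that
\begin{equation}\label{eq:pauli}
\sum_{i\in S}\|\Gamma_i\|\le1 .
\end{equation}
Write $f=\sum_{T\subset S}\partial_TD_v^{|T|}f^\circ$, where $\partial_T=\prod_{i\in T}\partial_i$ and the weights of the rows in $S$ are set to zero in $f^\circ$. For a unit vector $e$, split $D_v=D'+D''$, where $D'$ is the derivative along $U_v^Tee^TU_v$. Both parts are positive derivatives. The first has a rank-one direction, so $D'^2f^\circ=0$. Hence $D_v^k=D''^k+kD'D_v^{k-1}$ on $f^\circ$. Evaluating at $[\,|z|\,]$ gives
$$f\cdot e^T\Gamma_ie=\sum_{T\ni i}\partial_TD'D_v^{|T|-1}f^\circ\le\sum_{T\ni i}\frac1{|T|}\,\partial_TD_v^{|T|}f^\circ .$$
The right side does not depend on $e$, and its sum over $i$ is at most $f$. This proves \eqref{eq:pauli}.

For a level with one layer, always reveal the row with the smallest $\|\Gamma_i\|$. By \eqref{eq:var1} and \eqref{eq:pauli}, the variances of this level sum to at most $C\kappa\rho^4\log(2N_v)$.

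\medskip
\emph{Step 3: traffic in a plain level.} In this step, everything is evaluated at $|z|$. Multiply the weights of each row $i$ of the level by $\sqrt{t_i}$. By \eqref{eq:row} and sign symmetry, $f$ is affine in each $t_i$. It is nonnegative for $t\ge0$, so its coefficients are nonnegative. Its total degree in $t$ is at most $N_0$, because $J$ is affine in the weights of one level. The \emph{occupations} $o_i=\partial_{t_i}\log f|_{t=1}$ therefore satisfy
\begin{equation}\label{eq:occ}
o_i\ge0,\qquad\sum_io_i\le N_0 .
\end{equation}

As a function of row $i$, $f$ is proportional to $1+w^TGw$, where $G\succeq0$ depends only on the other rows. If the row is hidden, then $o_i=\Tr G/(1+\Tr G)=\Tr\Gamma_i$. If it is revealed, then $o_i=X/(1+X)$ with $X=w^TGw$. By Cauchy--Schwarz,
\begin{equation}\label{eq:PZ}
\E_w\,o_i\ge\frac{(\E X)^2}{\E X+\E X^2}\ge\frac1{3\kappa}\,\frac{\Tr G}{1+\Tr G} .
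\end{equation}

Revealing another row $i'$ of the same layer multiplies the mean occupation of a hidden row $i$ by at most $3$. To see this, write $f$, with $i'$ revealed, as a multiple of $1+at_i+Xt_{i'}+bt_it_{i'}$. Here $X,b\ge0$ depend on row $i'$, and $\E X=a$ by symmetry. The value of $\Tr G$ for row $i$ changes from $(a+\E b)/(1+a)$ to $(a+b)/(1+X)$. If $a\le1$, its mean at most doubles, and the concavity of $u/(1+u)$ concludes. If $a>1$, the occupation was already at least $1/3$.

\medskip
\emph{Step 4: the schedule in a plain level.} Draw independent uniform variables $T_v\in[0,1]$, and reveal row $j$ of layer $v$ at time $(j-T_v)/N_v$. Fix a time $t\in(0,1)$. Let $\pi_{v,j}$ be the mean occupation of a hidden row of $v$ when $j-1$ rows of $v$ are revealed and the other layers are in their state at time $t$. By Step 3, $\pi_{v,j}\le3\pi_{v,j-1}$.

Take $j=\lceil tN_v\rceil$, which depends on $v$. At time $t$, layer $v$ has either $j-1$ or $j$ revealed rows. In both cases, \eqref{eq:PZ} shows that each of its first $j$ rows has mean occupation at least $\pi_{v,j}/(9\kappa)$. By \eqref{eq:occ},
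$$\sum_{v\in V_\ell}j\,\pi_{v,j}\le9\kappa N_0 .$$

When row $j$ is revealed, symmetry and \eqref{eq:pauli} give $\|\Gamma_j\|\le1/(N_v-j+1)$. The time at which this happens has density $N_v$ and is independent of the other layers. By \eqref{eq:var2}, the mean variances of the level sum to at most
$$C\kappa\rho^4\int_0^1\sum_{v\in V_\ell}\frac{N_v}{j(N_v-j+1)}\;j\,\pi_{v,j}\,dt\le C\kappa^2\rho^4N_0\int_0^1\min\Big(1,\frac1{n_\ell\,t(1-t)}\Big)dt .$$
The last integral is at most $C\log(2n_\ell)/n_\ell$.

\medskip
\emph{Step 5: summation.} Over all rows, $V:=\sum\E|Z-1|^2\le C\kappa^2\rho^4N_0\beta$. Each factor $Z$, as a function of $z$, maps $\Omega$ into $\Omega$. The increment of $\Im\log f[z]$ is therefore the principal argument of $Z$, and $|\arg Z-\Im(Z-1)|\le C|Z-1|^2$. The terms $\Im(Z-1)$ are martingale differences. The quantity to be bounded is thus at most $\sqrt V+CV$. Since $N_0\beta\ge\log2$, the claim follows.
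\end{proof}

\subsection{From the averaged determinant to infinite width}

\begin{prop}\label{prop:free}
Let $P_M$ be the polynomial $P$ of the network widened by $M$. There is a probability measure $\nu$ on $\R_+$ such that, for all $z\in\Omega$,
$$\lim_{M\to\infty}\frac{\log P_M(z)}{MN_0}=\int\log(z+t)\,\nu(dt),\qquad\Big|\frac{\log P(z)}{N_0}-\int\log(z+t)\,\nu(dt)\Big|\le C\rho^3\beta .$$
\end{prop}
\begin{proof}
Set all weights to zero, give the rows of layer $v$ a common variable $p_v$, and define
$$f_0(\zeta,y,p,q)=F\Big(\zeta\Pi+yY^TY+\sum_vq_vU_v^TU_v,\;p\Big),\qquad f_{\mathbf s}=\exp\Big(\sum_vs_v\partial_{p_v}\partial_{q_v}\Big)f_0 .$$
Since $\partial_i^2F=0$, the polynomial $f_{\mathbf s}$ is the average of $F$ when $W_v$ is multiplied by $\sqrt{s_v}$. We evaluate at $\zeta=\sqrt z$ and $y=1/\zeta$. By homogeneity, $P(z)=\zeta^{N_0}f_{\mathbf 1}(\zeta,y,0,0)$.

\medskip
\emph{Step 1: interpolation.} Fix a level $\ell$ and $s\in[0,1]$. On earlier levels, set $s_v=1$ and $p_v=q_v=0$. Set $s_v=s$ on level $\ell$ and $s_v=0$ on later levels. Call the resulting polynomial $f$. It is positive at positive points. By Lemma \ref{lem:adm} and Hurwitz's theorem, it has no zero on the product of right half-planes, and the partial derivatives of $\Psi=\log f$ have nonnegative real part. The same holds for each partial derivative of $f$ that is not identically zero.

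Choose numbers $\varepsilon_v>0$, constant on each level. For $v$ in levels $\ge\ell$, consider the system
\begin{equation}\label{eq:foot}
p_v=\varepsilon_v+(1-s_v)\Psi_{q_v},\qquad q_v=\varepsilon_v+(1-s_v)\Psi_{p_v} .
\end{equation}
We have $|\Psi_{q_v}|\le\deg f/\Re q_v$, and likewise for $p_v$. For large $K$, the right side of \eqref{eq:foot} thus maps the bounded domain $\{\Re p_v,\Re q_v>\varepsilon_v/2;\ |p_v|,|q_v|<K\}$ holomorphically into a compact subset of itself.

By the Earle--Hamilton theorem \cite{EH}, such a map has a unique fixed point, and its iterates converge to that point geometrically. The differential there has spectral radius less than $1$. Hence the solution of \eqref{eq:foot} depends smoothly on the parameters. Starting the iteration at a positive point and using Lemma \ref{lem:sector}, we see that the solution lies in the sector $|\arg|\le\alpha$.

At this solution, set $H_\ell(s)=\Psi-\sum_v(1-s_v)\Psi_{p_v}\Psi_{q_v}$. We have $\partial_s\Psi=\sum_{v\in V_\ell}(\Psi_{p_vq_v}+\Psi_{p_v}\Psi_{q_v})$. Differentiating $H_\ell$ with the help of \eqref{eq:foot} gives
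\begin{equation}\label{eq:duhamel}
H_\ell'(s)=\sum_{v\in V_\ell}\Psi_{p_vq_v} .
\end{equation}

\emph{Step 2: three bounds.} Fix $v\in V_\ell$ and $0<s<1$, and drop the index $v$ from $p$ and $q$. A star denotes evaluation at the point where every variable is replaced by its modulus. Put $k_v=s(f_{pq}/f)^*$.

Since $f$ has nonnegative coefficients, $\sum_{v\in V_\ell}k_v=(s\,\partial_s\Psi)^*$ is at most the degree of $f$ in $s$. For a level with one layer, this degree is at most $N_v$, which bounds the degree in $p_v$. It is also always at most $N_0$. Indeed, fix the weights of the earlier levels. Their variables $p$ vanish, so their blocks can be eliminated from the determinant. The variables $(q_v)_{v\in V_\ell}$ then appear only in the $N_0\times N_0$ input block.

Next, $\Psi_{pq}^*\ge0$. By homogeneity with $\lambda=i$, we have $\Im\Psi_p\ge0$ when $\zeta$, $y$ and the $q$'s lie in the upper half-plane and the $p$'s in the lower one. By continuity this persists when only $q$ is non-real, so $\Psi_p$ is nondecreasing in $q$ at positive points.

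Both $f_{pq}/f$ and $\Psi_p\Psi_q$ are products of two functions covered by Lemma \ref{lem:sector}, or vanish identically. As $(\Psi_p\Psi_q)^*\le(f_{pq}/f)^*$, we obtain
\begin{equation}\label{eq:b1}
|\Psi_{pq}|\le2\rho^2k_v/s .
\end{equation}
The Schwarz--Pick lemma in the variable $q$, together with \eqref{eq:foot}, gives
\begin{equation}\label{eq:b2}
|\Psi_{pq}|\le\frac{\Re\Psi_p}{\Re q}\le\frac1{1-s} .
\end{equation}

Now let $v$ be plain. Then $f_0$ depends on $p$ only through a factor $(1+bp)^{N_v}$, where $b$ is a nonnegative linear form in $y$ and the $q$'s of later levels. If $b\equiv0$, then $\Psi_{pq}=0$. Otherwise, as the later levels have $s_w=0$, we have $f=(1+bp+sb\,\partial_q)^{N_v}\tilde f$ with $\tilde f$ independent of $p$. With $g=f_{pq}/f_p$, this yields
$$\Psi_p=\frac{N_v}{1/b+p+sg},\qquad\Psi_{pq}=-\frac s{N_v}\Psi_p^2\,\partial_qg .$$
By Schwarz--Pick, \eqref{eq:foot} and Lemma \ref{lem:sector}, we have $|\partial_qg|\le|g|/\Re q\le\rho|g|/((1-s)|\Psi_p|)$. Since $g\Psi_p=f_{pq}/f$, we conclude that
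\begin{equation}\label{eq:b3}
|\Psi_{pq}|\le\frac{\rho^3\,k_v}{N_v(1-s)} .
\end{equation}

Integrate \eqref{eq:duhamel}. For $s>1-1/(2n_\ell)$, use \eqref{eq:b1}. For smaller $s$, use \eqref{eq:b2} if the level has one layer and \eqref{eq:b3} otherwise. This gives
$$\sum_\ell|H_\ell(1)-H_\ell(0)|\le C\rho^3N_0\beta ,$$
uniformly in the $\varepsilon_v$.

\medskip
\emph{Step 3: the limit.} Put $H_{L+1}(0)=\log f_{\mathbf 1}(\zeta,y,0,0)$. If the $\varepsilon$ of level $\ell$ tends to $0$ while the later ones stay fixed, then $H_\ell(1)\to H_{\ell+1}(0)$, by continuity of the fixed point. Given $\eta>0$, choose the $\varepsilon$'s small enough, from the last level to the first. We obtain
$$|\log P(z)-N_0\log\zeta-H_1(0)|\le C\rho^3N_0\beta+\eta .$$

Widening replaces $f_0$ by $f_0(\zeta,y,p,q/M)^M$. Run the same argument with $M\varepsilon_v$ in the equation for $q_v$. Then $H_1(0)$ is exactly multiplied by $M$. The same $\varepsilon$'s can serve two given factors $M$ and $M'$. Letting $\eta\to0$, the functions $\varphi_M=\log P_M/(MN_0)$ therefore satisfy
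$$|\varphi_M(z)-\varphi_{M'}(z)|\le C\rho^3(\beta_M+\beta_{M'}),$$
where $\beta_M\to0$ is the parameter \eqref{eq:beta} of the widened network. So $\varphi_M$ converges, and its limit is within $C\rho^3\beta$ of $\varphi_1$.

Finally, $\varphi_M(z)=\int\log(z+t)\,\nu_M(dt)$ for a probability measure $\nu_M$ on $\R_+$. Its mean $\E\|J\|_{HS}^2/(MN_0)$ does not depend on $M$. Indeed, averaging a quadratic form $\xi^TB\xi$ over the last layer $v$ deletes the block of $v$ and adds $\Tr(B_{vv})U_v^TU_v$, an operation that commutes with widening. Hence the $\nu_M$ are tight and the logarithm is uniformly integrable. All their limit points have the same logarithmic potential, so they coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
Take $z=-xe^{-i\theta}$, for which $\rho=\cot(\theta/4)\le4/\theta$. Propositions \ref{prop:random} and \ref{prop:free} give the first bound, with $\nu$ in place of $\nu_J$.

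The kernel $k(u)=\arg(u-e^{-i\theta})/(\pi-\theta)$ decreases from $1$ to $0$. It satisfies $k(u)+k(1/u)=1$ and $k(e^\delta)\le\theta/\delta$. With $\theta=\delta^2$, every measure therefore satisfies
$$\Nc(xe^{-\delta})-\delta\le\Nc^\theta(x)\le\Nc(xe^{\delta})+\delta .$$
Hence $d(\nu,\widehat\nu_J)\le2\delta+\sup_x|\Nc^\theta_{\widehat\nu_J}(x)-\Nc^\theta_\nu(x)|$.

The two smoothed functions are continuous and nondecreasing. Up to an error $\delta$, the supremum is a maximum over $O(1/\delta)$ deterministic points, including the limit $x\to0$. So $\E\,d(\nu,\widehat\nu_J)\le3\delta+C\kappa^2\beta\delta^{-9}$. Take $\delta=(\kappa^2\beta)^{1/10}$; the bound is trivial if this exceeds $1$.

The widened networks have the same measure $\nu$, and $\beta_M\to0$. So $\nu_J$ exists and equals $\nu$. \qed

\subsection{Proof of Theorem \ref{thm:traffic} and Corollary \ref{cor:design}}
We first prove an exact formula, in which the sum runs over integer flows:
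\begin{equation}\label{eq:exact}
P(z)=\sum_x N_0!\prod_\gamma\frac{a(\gamma)^{x_\gamma}}{x_\gamma!}\;\prod_v\;\prod_{j_v\le i<k_v}\Big(1-\frac i{N_v}\Big).
\end{equation}
Let $K_u$ be the Gram matrix of the map $x_0\mapsto x_u$. Then $K_0=I$ and $J^TJ=\sum_ua_{u*}K_u$.

Let $v$ be the last layer, and condition on the others. Then $K_v$ is a sum of $N_v$ independent rank-one matrices, with means $B_i+\Sigma/N_v$. Here $\Sigma=\sum_ua_{uv}K_u$ is the contribution of the weighted edges. The $B_i$ have rank at most one, and their sum $B$ is the contribution $aK_u$ of the identity edge, if there is one. The determinant is affine along rank-one directions, so
$$\E\det(A+yK_v)=\prod_i\Big(1+yD_{B_i}+\frac{yD_\Sigma}{N_v}\Big)\det A=\sum_{j\le k\le N_v}\;\prod_{j\le i<k}\Big(1-\frac i{N_v}\Big)\frac{(yD_B)^j}{j!}\frac{(yD_\Sigma)^{k-j}}{(k-j)!}\det A .$$
This is the Taylor expansion of $\det(A+y\sigma_vB+y\tau_v\Sigma)$ in two formal variables. In it, $\sigma_v^j\tau_v^{k-j}$ is replaced by the displayed product if $k\le N_v$, and by $0$ otherwise.

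Remove the layers one by one in this way, starting from $\det(z+\sum_ua_{u*}K_u)$. What remains is the $N_0$-th power of $\sum_\gamma a(\gamma)$, in which each path carries a factor $\sigma_v$ or $\tau_v$ according to the edge by which it enters $v$. The multinomial theorem gives \eqref{eq:exact}.

Let $\Ec(x)$ be the expression in braces in \eqref{eq:flow}. For the network widened by $M$, the sum \eqref{eq:exact} has polynomially many terms. By Stirling's formula, the term indexed by $Mx$ equals $\exp(M\Ec(x)+O(\log M))$, uniformly in $x$. Proposition \ref{prop:free} now gives \eqref{eq:flow}.

Divide \eqref{eq:flow} by $\log z$ and let $z\to0$. We get $N_0\,\nu_J(\{0\})=\min x_\emptyset$, which equals $N_0-c$ by the max-flow min-cut theorem.

Assume from now on that there is no identity edge. Then $\Ec$ is strictly concave. Its slope from a boundary point towards an interior point is $+\infty$, so the maximizer is interior. With $\tau_v=1-k_v/N_v$, the Lagrange conditions read
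$$x_\gamma=\frac{N_0\,a(\gamma)\prod_{v\in\gamma}\tau_v}{z+\Pc(\tau)} .$$
Differentiating \eqref{eq:flow} in $z$ gives
\begin{equation}\label{eq:stieltjes}
\int\frac{\nu_J(dt)}{z+t}=\frac{x_\emptyset}{N_0z}=\frac1{z+\Pc(\tau)} .
\end{equation}
Thus $m=-\Pc/(z+\Pc)$, which gives $S_{\nu_J}(m)=1/\Pc$ and $k_v=-mN_0\,\tau_v\partial_v\Pc/\Pc$. This is \eqref{eq:master}. That system is also the critical point equation, in $\log\tau$, of the function in the theorem. This function is strictly convex because $\log\Pc$ is convex in $\log\tau$. The theorem is proved.

\medskip
For item 1 of the corollary, \eqref{eq:master} gives $\int\frac t{z+t}\,\nu_J(dt)=u$. The integrand is at least $1/(1+\delta)$ for $t\ge z/\delta$, and at most $\delta$ for $t\le\delta z$.

For item 2, the term $\int_0^{k}\log(1-t/N)\,dt$ equals $N\psi(k/N)$ with $\psi$ concave, so it is jointly concave in $(k,N)$. Maximizing over the flow preserves concavity.

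For item 3, take $20$ layers of width $N_0/20$, each joined to the input and to the output with gain $1$. Then $\nu_J$ has no atom at $0$. Add the edges $v\to v+1$ with a gain $a\to\infty$. With $k=N_0-x_\emptyset$, the coefficient of $\log a$ in $\Ec$ is $\sum_vk_v-k$. Since $k_v\le\min(k,N_0/20)$, this coefficient is maximal only if $k=N_0/20$. By \eqref{eq:stieltjes}, $\int\frac t{z+t}\,\nu_J(dt)\to1/20$ for every $z>0$. So $95\%$ of the mass tends to $0$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Join the input to the output by $B=\lceil L^2/N\rceil$ disjoint chains of $L$ layers. Give gain $1/B$ to the edges entering the output and gain $1$ to the others.

The solution of \eqref{eq:master} is $\tau_v=1+m/B$, so $(1-1/B)^L\le\Pc(\tau)\le1$. Since $L/B\to0$, equation \eqref{eq:stieltjes} gives $\nu_J\to\delta_1$.

At finite width, $J^TJ$ is the average of $B$ independent copies of $K=G^TG$, where $G$ is a product of $L$ normalized Gaussian matrices. For a standard Gaussian vector $g$, we have $\E_g|Gg|^4\le3\|G\|_{HS}^4$. H\"older's inequality then gives $\|G\|_{HS}\le\sqrt3\,\E_g|Gg|$. By rotation invariance,
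$$\E\sqrt{\Tr K/N}\le\sqrt3\,\big(\E|g|/\sqrt N\big)^L\le\sqrt3\,e^{-L/(CN)} .$$

Let $X=\log\det(I+K/B)$. Eventually $B\ge N$, so $0\le X\le\Tr K/N$. Formula \eqref{eq:exact} for one chain gives $\E e^X\le(1+1/B)^N\le e$. By Cauchy--Schwarz,
$$\E X\le(\E X^{1/2})^{1/2}(\E X^{3/2})^{1/2}\le Ce^{-L/(CN)} .$$
The map $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices. Therefore
$$\E\int\log(1+t)\,\widehat\nu_J(dt)\le\frac BN\,\E X\le C\Big(\frac LN\Big)^2e^{-L/(CN)}\longrightarrow0 ,$$
and $\widehat\nu_J\to\delta_0$ in probability. \qed

\subsection{Proof of Proposition \ref{prop:nonlinear}}
(a) This is the standard Gaussian conditioning argument; see for instance \cite{Yang}. Let $e_v=u_v/|u_v|$, or a fixed unit vector if $u_v=0$. With fresh standard Gaussian vectors $g_v$, put
$$W_v'=W_v+(g_v-W_ve_v)e_v^T .$$
Given the variables of the earlier layers, $W'_v$ and $W_ve_v$ are independent and standard Gaussian. The forward pass is a function of the vectors $W_ve_v$, so it is independent of $(W_v')_v$.

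Replacing every $W_v$ by $W_v'$, with the wiring fixed, changes $R$ by rank at most $L$. It thus changes $J$ by rank at most $L$. The distribution function of the singular values moves by at most $L/N_0\le C\beta$, which both bounds absorb.

(b) We adapt the sign-flipping argument of \cite{HN}. Attach an independent fair sign to each ReLU neuron. Multiply its incoming weights, its bias and its outgoing weights by this sign, and call the new weights $W'$. With the gates frozen, this changes at most the signs of some rows of $J$.

Condition on the variables of the layers before $v$. By symmetry, the new weights and biases of $v$ have their original law, and they are independent of the signs of $v$. Each original pre-activation of $v$ is its sign times a function of these new variables. So the gates of $v$ are fair coins, independent of $W_v'$ and of the earlier layers. By induction, the gates are independent of $W'$, and $W'$ has the law of $W$. \qed

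\end{document}
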